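# Classifiers as Dilations Beyond the Binary Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Obradović and Ziegler (2024) show that a binary classifier validated against an imperfect reference is a *dilation* exactly when it could be independent of the true state. We characterize dilation for classifiers with arbitrary output, any finite reference, and any number $K$ of states, and we determine what remains of that equivalence. It holds whenever the classifier or the state is binary, and it can fail when each takes three values. In general, a dilation can be reconciled with independence once the reference's conditional probabilities are allowed to grow by the factor $2^{K-2}$, and no smaller factor suffices. A dilation has no value in any two-action decision problem. With more actions it can reduce worst-case expected loss, and the largest possible reduction is by a factor of $(1+o(1))K/(e\ln K)$.

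**Keywords:** Ambiguity, dilation, partial identification, multiclass classifiers, value of information.
**JEL Classification:** C14, C38, D81, D83.

## 1 Introduction

An ambiguous signal may leave its recipient less certain than before, whatever it shows. Seidenfeld and Wasserman (1993) call this a dilation. Obradović and Ziegler (2024) find it in diagnostic testing, where an imperfect reference leaves the error rates of a new test partially identified. Their Theorem 1 says that a binary test is a dilation if and only if the reference is imperfect and the identified set contains a test that is independent of the disease. On this account a dilation cannot be told apart from noise, which is a strong reason not to approve it.

Many classifiers, however, return a score or choose among several diagnoses. In this paper we extend the characterization to them and measure exactly how far a dilation can be from noise.

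To see the issue, think of a physician weighing three diagnoses. For each test result, some error pattern consistent with the data may make that result irrelevant. Every result then dilates her beliefs. But different results may require different error patterns, and no single pattern need explain all of them away. In that case the data prove that the test is informative.

We establish three results.

1. Theorem 1 characterizes dilation by explicit inequalities, with no restriction on the classifier's output and no positivity condition on the data.
2. Theorem 2 links dilation to independence with the sharp constant $2^{K-2}$. At $K=2$ the constant is one, so the binary equivalence is recovered and extended to arbitrary scores.
3. Theorem 3 finds the largest factor by which a dilation can reduce worst-case loss, including its leading asymptotic constant.

Subsection 1.1 discusses earlier work. Section 2 contains the identification results, and Section 3 treats decision value. Section 4 considers an uncertain reference and the consequences for regulation. Proofs are in the appendix.

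### 1.1 Related Literature

The closest work is Obradović and Ziegler (2024), which builds on the identified set of Obradović (2024), and its successor, Obradović and Ziegler (2026). The later paper characterizes dilation for an arbitrary identified set of sensitivity–specificity pairs and develops a finite-sample test. It also shows that a maximin clinician facing a binary treatment choice weakly prefers not to use a dilation. Its Remark 1 mentions finite supports as a possible extension, but restricts the analysis to binary tests and states. We show that the link to independence and the absence of value both depend on that restriction.

Our inequalities involve the conditional Fréchet bound familiar from data combination (Ridder and Moffitt, 2007), and Theorem 1 follows quickly from the flow theorem of Gale (1957). The main contributions are Theorems 2 and 3.

Whether independence is consistent with the data is a question about three-way tables with given two-way margins. Morávek and Vlach (1967) give necessary conditions for such tables to exist, and De Loera and Onn (2006) show that they encode all linear programs. For a binary reference, the question is answered by Theorem 2 of He, Sandomirskiy and Tamuz (2021), with our reference in the role of their state. The reduction of two-state problems to two-action problems also appears in de Oliveira, Ishii and Lin (2021).

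Mathematically, our constants are gaps between cut conditions and directed multicommodity flows. Such gaps are studied in other network models by Chuzhoy and Khanna (2009) and Debgupta, Skutella and Warode (2026). Our numerical example adapts the classical directed triangle on which the cut condition is insufficient (see Schrijver, 2003). The lower bound in Theorem 3 borrows an idea from communication complexity: a large set of pairs may contain only small rectangles (Babai, Frankl and Simon, 1986).

## 2 Identification of General Dilations

We first describe the identified set, then define dilation and characterize it.

### 2.1 Test Performance

The state $y$ lies in a set $Y$ with $K\ge2$ elements. The reference test $r$ lies in a finite set $R$, and the index test $t$ lies in an arbitrary measurable space $T$. The data reveal the distribution $P$ of $(t,r)$. We write $P(A,r)$ for the probability that $t\in A$ and the reference equals $r$. The marginals are $P(A)$ and $q(r)$.

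**Assumption 1.** *(Known Reference) The conditional distributions $s(\cdot\mid y)$, $y\in Y$, of the reference are known and linearly independent.*

**Assumption 2.** *(Interior Prevalence) There is a strictly positive probability vector $\rho$ with $q=\sum_y\rho(y)s(\cdot\mid y)$.*

In the binary case these are Assumptions 1 and 2 of Obradović and Ziegler (2024), up to the labeling of $r$. They identify $\rho$, and hence the joint distribution
$$\gamma(r,y):=\rho(y)s(r\mid y).$$
A set in place of an argument denotes a sum, as in $\gamma(r,B)=\sum_{y\in B}\gamma(r,y)$.

A distribution $Q$ of $(t,r,y)$ is *compatible* if its $(t,r)$-marginal is $P$ and its $(r,y)$-marginal is $\gamma$. The sharp identified set $\Theta_P(s)$ consists of the performances $\theta(\cdot\mid y)=Q(t\in\cdot\mid y)$ of compatible $Q$. We call $\theta$ *uninformative* if it does not depend on $y$.

### 2.2 Reports and Dilations

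A *report* is a measurable set $A\subset T$ with $0<P(A)<1$, such as a single result or the scores above a cutoff. We assume that at least one report exists. Given a full-support pre-test distribution $\pi$ on $Y$, a report leads to the post-test distributions
$$v_A(\theta;\pi)(y):=\frac{\pi(y)\theta(A\mid y)}{\sum_{y'}\pi(y')\theta(A\mid y')},\qquad V_A(\pi):=\{v_A(\theta;\pi):\theta\in\Theta_P(s)\}.$$

**Definition 1.** *A report $A$ dilates if $\{\pi\}\subsetneq V_A(\pi)$ for every full-support $\pi$. The index test is a dilation if every report dilates.*

For binary $t$ and $y$, this is the definition of Obradović and Ziegler (2024).

**Theorem 1.** *Under Assumptions 1 and 2, a report $A$ dilates if and only if both of the following hold.*

*(i) Some $r$ has $0<P(A,r)<q(r)$ and $s(r\mid y)>0$ for at least two states $y$.*

*(ii) For every $B\subseteq Y$,*
$$\sum_{r\in R}\min\{P(A,r),\gamma(r,B)\}\ \ge\ P(A)\rho(B).\tag{1}$$

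Condition (i) makes the report ambiguous, and condition (ii) places $\pi$ in $V_A(\pi)$.

**Remark 1.** Requiring only single results to dilate would be too weak. Suppose $\gamma$ is strictly positive, and let $t$ be the reference result together with an independent draw from a uniform distribution on many values. Each result then has probability below $\min\gamma$, so it dilates by Theorem 1. Yet $t$ reveals a reference that may be nearly perfect.

Theorem 1 treats each report separately. The next result asks for one distribution that explains all reports away at once.

**Theorem 2.**

*(a) Under Assumptions 1 and 2, suppose (1) holds for all $A$ and $B$, as it does for a dilation. Then there is a distribution $Q$ with $(t,r)$-marginal $P$ and $y$-marginal $\rho$ under which $t$ and $y$ are independent and*
$$Q(r\mid y)\le 2^{K-2}s(r\mid y)\quad\text{for all }r,y.$$

*(b) The constant is sharp for every $K$. More precisely, let $J$ be an integer with $1\le J\le2^{K-2}$, and let $0<C<J$. There is a dilation satisfying Assumptions 1 and 2, with $R=Y$, $|T|=J+1$ and $P$ strictly positive, for which no $Q$ with $(t,r)$-marginal $P$ makes $t$ and $y$ independent and satisfies $Q(r,y)\le C\,s(r\mid y)Q(y)$ for all $r,y$.*

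Part (b) holds even though $Q$ is free to change the prevalence.

**Corollary 1.** *Maintain Assumptions 1 and 2, and let $t$ or $y$ be binary. Then $t$ is a dilation if and only if every report satisfies (i) and $\Theta_P(s)$ contains an uninformative performance. For every $K\ge3$, this equivalence fails for some three-valued test.*

Suppose all three variables are binary and $P$ is strictly positive. Then (i) says that the reference is imperfect, and "uninformative" says that sensitivity and specificity sum to one. This special case is Theorem 1 of Obradović and Ziegler (2024).

For a score validated against a binary reference, the inequalities take a simple form. Write $s_j=s(j\mid j)$, $u=s_0-q(0)$ and $v=s_1-q(1)$.

**Corollary 2.** *Let $r$ and $y$ be binary, with $s_0+s_1>1$, and maintain Assumption 2. Then $u,v>0$, and a report satisfies (ii) if and only if both it and its complement satisfy*
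$$\frac{P(A,1)}{u}+\frac{P(A^c,0)}{v}\ge1.\tag{2}$$

### 2.3 A Numerical Example

Let $T=R=Y=\{0,1,2\}$. Table 1 gives both $P$, with $t$ indexing rows, and $\gamma$, with $r$ indexing rows.

*Table 1: A dilation that cannot be independent of the state.*

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 2/9 | 1/9 | 0 |
| **1** | 0 | 2/9 | 1/9 |
| **2** | 1/9 | 0 | 2/9 |

Assumptions 1 and 2 hold with uniform $\rho$, and every report satisfies (i). By rotation and complementation, it suffices to check (1) for $A=\{0\}$. For $B=\{0\},\{1\},\{2\}$, the left side is $2/9,2/9,1/9$, and the right side is $1/9$. For $B=\{0,1\},\{0,2\},\{1,2\}$, the left side is $3/9,3/9,2/9$, and the right side is $2/9$. Hence $t$ is a dilation.

Now let action $a\in\{0,1,2\}$ incur the loss $\ell(a,y)=(y-a)\bmod3$. Without the test, every action has expected loss $1$. Under any compatible distribution, $\ell(t,r)$ and $\ell(r,y)$ take values in $\{0,1\}$, have mean $1/3$, and sum to $\ell(t,y)$. Choosing $a=t$ therefore gives expected loss exactly $2/3$ throughout the identified set.

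**Remark 2.** The example does not rely on zeros or ties. Mix each of $P$ and $\gamma$ with the uniform table, giving the latter weight $\kappa\in(0,1/4)$. By concavity, (1) becomes strict for all nonempty proper $A$ and $B$. Since $\ell(t,y)\le\ell(t,r)+\ell(r,y)$, the expected loss is at most $(2+4\kappa)/3<1$.

## 3 The Value of a Dilation

We now ask how large such gains can be. A *decision problem* consists of a full-support $\pi$, a finite set of actions, and a loss $\ell(a,y)\ge0$. Define
$$L_0:=\min_a\sum_y\pi(y)\ell(a,y),\qquad L_t:=\inf_\sigma\sup_{\theta\in\Theta_P(s)}\sum_y\pi(y)\int\ell(\sigma(t),y)\,\theta(dt\mid y).$$
Here $\sigma$ ranges over measurable randomized rules, and $\ell$ is extended linearly to lotteries. Constant rules give $L_t\le L_0$.

The rule is fixed before the result is seen, as in a clinical protocol. This differs from reoptimizing after updating; see Grünwald and Halpern (2004).

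**Proposition 1.** *Under Assumptions 1 and 2, inequality (1) holds for all $A$ and $B$ if and only if $L_t=L_0$ in every decision problem with two actions.*

Let $\Lambda_K$ be the smallest constant such that $L_0\le\Lambda_KL_t$ for every decision problem and every dilation with $K$ states satisfying Assumptions 1 and 2.

**Theorem 3.** *We have $\Lambda_2=1$, $\Lambda_3\ge3/2$, and*
$$\Lambda_K=(1+o(1))\,\frac{K}{e\ln K}\qquad\text{as }K\to\infty.$$

The construction attaining this rate has one healthy state and $K-1$ rare diseases. The reference is a panel with one marker per disease. The index test reads each marker with probability $1/e$, and on rare occasions it reads an unrelated panel. Every report dilates. Nevertheless, the test can rule out a fraction of about $1/e$ of the diseases with a guaranteed error probability far below that of any choice made without it.

## 4 Extensions and Discussion

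### 4.1 An uncertain reference

Theorem 3 of Obradović and Ziegler (2024) extends the binary equivalence to a reference whose performance lies in a path-connected set $\mathcal S$. To examine this case for richer tests, replace $\Theta_P(s)$ in Definition 1 by $\Theta_P(\mathcal S):=\bigcup_{s\in\mathcal S}\Theta_P(s)$.

**Proposition 2.** *Let $r$ and $y$ be binary, and let every $s\in\mathcal S$ satisfy $s_0+s_1>1$ and Assumption 2. If $\mathcal S$ has a coordinatewise smallest element and $t$ is a dilation, then $\Theta_P(\mathcal S)$ contains an uninformative performance. This conclusion fails for some line segment $\mathcal S$ and some three-valued dilation.*

Thus separate closed intervals for the reference's sensitivity and specificity preserve the link to independence, while convexity of $\mathcal S$ alone does not.

### 4.2 Implications for policy

With a known reference, dilation is a sound reason to reject a test for a single disease, or a test used for a single yes-or-no decision. It is not a sufficient reason to reject a test that guides a choice among several treatments for several conditions. There a regulator should compare $L_t$ with $L_0$ for the intended use.

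Our results concern population distributions and do not address sampling error. The lower bound in Theorem 3 uses a reference with $2^{K-1}$ outcomes, and we do not determine the growth rate under the additional restriction $|R|=K$.

## A Proofs for Section 2

We use two observations throughout.

*Complementation.* Inequality (1) is trivial if $P(A)\in\{0,1\}$. It holds for $(A,B)$ if and only if it holds for $(A^c,B^c)$, because $\min\{q-a,q-b\}=q-a-b+\min\{a,b\}$.

*Lifting.* Replace $t$ by its cell in a finite measurable partition of $T$. Any distribution of (cell, $r$, $y$) that agrees with $P$ lifts to $T\times R\times Y$: draw $(t,r)$ from $P$, and then draw $y$ given the cell and $r$. This preserves the $(r,y)$-marginal.

**Lemma A1** (Gale, 1957). *Let $\alpha,\beta$ be nonnegative vectors with equal sums, and let $c$ be a nonnegative matrix. A matrix $0\le x\le c$ with row sums $\alpha$ and column sums $\beta$ exists if and only if $\sum_i\min\{\alpha_i,c(i,B)\}\ge\beta(B)$ for every set $B$ of columns.*

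This is the max-flow min-cut theorem for a bipartite network.

**Proof of Theorem 1.** For compatible $Q$, put $x(r,y)=Q(t\in A,r,y)$. By lifting from the partition $\{A,A^c\}$, the matrices so obtained are exactly those with $0\le x\le\gamma$ and row sums $P(A,r)$.

The post-test distribution is proportional to $\pi(y)x(R,y)/\rho(y)$. Since the column sums $x(R,y)$ add up to $P(A)$, they determine the post-test distribution and are determined by it. It equals $\pi$ exactly when $x(R,y)=P(A)\rho(y)$ for all $y$. By Lemma A1, $\pi\in V_A(\pi)$ is therefore equivalent to (ii).

The attainable vectors of column sums form the Minkowski sum over $r$ of the nonempty sets
$$\{z\in\mathbb R^Y:0\le z\le\gamma(r,\cdot),\ z(Y)=P(A,r)\}.$$
This sum has more than one point exactly when some summand does. That happens exactly when (i) holds. ∎

**Lemma A2.** *Let $T$ be finite, and let (1) hold for all $A,B$. For each $B\subseteq Y$ there is a matrix $z_B$ on $T\times R$ with*
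$$0\le z_B(j,r)\le P(j,r),\qquad z_B(T,r)=\gamma(r,B),\qquad z_B(j,R)=P(j)\rho(B).$$

*Proof.* Apply Lemma A1 with rows indexed by $r$, columns indexed by $j$, and capacities $P(j,r)$. Its condition for the column set $A$ is (1). ∎

**Proof of Theorem 2(a).** Put $C=2^{K-2}$.

*Step 1: separation.* Let $T$ be finite. Let $\mathcal Q$ be the set of distributions with $(t,r)$-marginal $P$ and $(t,y)$-marginal $P(j)\rho(y)$. It is a nonempty polytope. Suppose that no member has $(r,y)$-marginal at most $C\gamma$. Strict separation from the set $\{x:x\le C\gamma\}$ gives a function $d(r,y)\ge0$ with
$$\mathbb E_Qd>C\,\mathbb E_\gamma d\quad\text{for all }Q\in\mathcal Q.\tag{3}$$
Subtracting $\min_yd(r,y)$ from row $r$ lowers both expectations by the same nonnegative amount. As $C\ge1$, this preserves (3). We may thus assume that every row of $d$ contains a zero.

*Step 2: a distribution violating (3).* For each $r$ and nonempty $B$, choose a state $o_r(B)\in B$ minimizing $d(r,\cdot)$ on $B$. For $j\in T$, define
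$$c_j(r,y):=\sum_{B:\,o_r(B)=y}z_B(j,r).$$
Both $P(j,r)$ and $c_j(r,B)$ are at least $z_B(j,r)$. Hence
$$\sum_r\min\{P(j,r),c_j(r,B)\}\ge P(j)\rho(B).$$
Lemma A1, applied for each $j$, yields $Q\in\mathcal Q$ with $Q(j,r,y)\le c_j(r,y)$. For this $Q$,
$$\mathbb E_Qd\le\sum_r\sum_{B\ne\emptyset}\gamma(r,B)\min_Bd(r,\cdot)=\sum_{r,y}\gamma(r,y)\sum_{B\ni y}\min_Bd(r,\cdot).$$
If $d(r,y)=0$, the inner sum vanishes. Otherwise, fix a zero of row $r$. Only the $2^{K-2}$ sets that contain $y$ and omit this zero can contribute, and each contributes at most $d(r,y)$. So $\mathbb E_Qd\le C\,\mathbb E_\gamma d$, contradicting (3).

*Step 3: arbitrary $T$.* Consider the kernels $k=(k_y)_{y\in Y}\in L^2(P)^K$ satisfying
$$k_y\ge0,\qquad\sum_yk_y=1,\qquad\int_{T\times\{r\}}k_y\,dP\le C\gamma(r,y).$$
They form a bounded, closed and convex set, which is therefore weakly compact. For each measurable $A$, the equations $\int_{A\times R}k_y\,dP=P(A)\rho(y)$, $y\in Y$, define a weakly closed subset. Finitely many sets $A$ generate a finite partition, so the finite case and lifting give the finite intersection property. A kernel in the intersection of all these subsets defines the required $Q$. ∎

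**Proof of Theorem 2(b).** Let $R=Y=\{1,\dots,K\}$ and $M=Y\setminus\{1,2\}$. Choose a family $\mathcal U$ of $J$ distinct subsets of $M$, and let $T=\mathcal U\cup\{\circ\}$.

*Step 1: a cut inequality.* For $U\in\mathcal U$, define a vector $\beta_U$ on $Y$ by
$$\beta_U(1)=1-|U|,\qquad\beta_U(2)=|M\setminus U|-1,$$
with $\beta_U=1$ on $U$ and $\beta_U=-1$ on $M\setminus U$. Its entries sum to zero. For $W\subseteq M$, put $S_W=\{1\}\cup W$. Then
$$\beta_U(S_W)=1-|U\triangle W|.$$

Let $b=\sum_U\|\beta_U\|_1$. Define $c(1,2)=1$, $c(2,i)=b$ for $i\ne2$, and $c(i,1)=b$ for $i\ne1$. All other entries of $c$ are zero. We claim that
$$\sum_{U\in\mathcal U}\max\{\beta_U(S),0\}\le c(S,S^c)\quad\text{for all }S\subseteq Y.\tag{4}$$
For $S=\emptyset$ or $S=Y$, both sides vanish. For $S=S_W$, the left side is at most one and the right side equals one. Every other $S$ contains $2$ or omits $1$, so the right side is at least $b$. This proves (4).

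*Step 2: the dilation.* Put $\beta_\circ(i)=c(i,Y)-c(Y,i)-\sum_U\beta_U(i)$, whose entries also sum to zero. Fix $\delta\in(0,1/J)$, and set $\lambda_U=\delta$ and $\lambda_\circ=1-J\delta$. For small $\varepsilon>0$, define
$$P(j,r)=\frac{\lambda_j}{K}+\varepsilon\beta_j(r),\qquad
\gamma(r,y)=\begin{cases}\varepsilon c(r,y),&r\ne y,\\ 1/K-\varepsilon c(Y,y),&r=y.\end{cases}$$
These distributions have the same $r$-marginal. Moreover, $P$ is strictly positive, $\rho$ is uniform, and $s=K\gamma$ is close to the identity. So Assumptions 1 and 2 hold, and (i) holds at $r=1$ for every report.

For a report $A$ and small $\varepsilon$, the minimum in (1) is $P(A,r)$ when $r\in B$, and $\gamma(r,B)$ otherwise. With $S=B^c$, the left side of (1) minus the right side is therefore
$$\varepsilon\Big(c(S,S^c)-\sum_{j\in A}\beta_j(S)\Big).$$
By (4), this is nonnegative when $\circ\notin A$. Complementation covers the other reports. Thus $t$ is a dilation.

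*Step 3: the lower bound.* Suppose that $Q$ has the properties excluded in the statement. Then $Q(r\ne y)\le CK\varepsilon\,c(Y,Y)$. Also $|q(S)-\rho(S)|\le\varepsilon\,c(Y,Y)$ for all $S$. Consequently,
$$|Q(y\in S)-\rho(S)|\le\Delta\varepsilon,\qquad\Delta:=(CK+1)\,c(Y,Y),$$
where $\Delta$ depends on neither $\delta$ nor $\varepsilon$. By independence,
$$Q(t=U,\,r\in S_U)-Q(t=U,\,y\in S_U)=\varepsilon+\delta\big(\rho(S_U)-Q(y\in S_U)\big)\ge\varepsilon(1-\delta\Delta).$$
The only pair with $r\in S_U$, $y\notin S_U$ and $s(r\mid y)>0$ is $(r,y)=(1,2)$. So the left side is at most $Q(t=U,r=1,y=2)$. Summing over $U$ gives
$$J\varepsilon(1-\delta\Delta)\le Q(r=1,y=2)\le C\varepsilon(1+K\Delta\varepsilon).$$
Since $C<J$, this is false when first $\delta$ and then $\varepsilon$ are chosen small enough. ∎

**Proof of Corollary 1.** An uninformative element of $\Theta_P(s)$ places $\pi$ in every $V_A(\pi)$, and (i) makes the inclusion strict. Conversely, let $t$ be a dilation, so that (i) holds. If $t$ is binary, a compatible distribution that makes one report independent of $y$ makes $t$ independent of $y$. If $K=2$, Theorem 2(a) gives $Q(r\mid y)\le s(r\mid y)$. Both sides sum to one over $r$, so they are equal and $Q$ is compatible. For the last claim, take $J=2$ and $C=1$ in Theorem 2(b). ∎

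**Proof of Corollary 2.** Assumption 2 gives $1-s_0<q(1)<s_1$. Hence $u,v>0$ and $\rho_1:=\rho(1)=u/(u+v)$. For $B=\{1\}$, the left side of (1) is the least of
$$P(A),\qquad\rho_1,\qquad P(A,0)+\rho_1s_1,\qquad\rho_1(1-s_1)+P(A,1).$$
The first three are always at least $\rho_1P(A)$; for the third, use $s_1>P(A,1)$. The condition on the fourth rearranges to $(1-\rho_1)P(A,1)+\rho_1P(A^c,0)\ge\rho_1v$, which is (2). By complementation, the condition for $B=\{0\}$ is (2) for $A^c$. ∎

## B Proofs for Section 3

**Proof of Proposition 1.** Suppose (1) holds for all $A,B$. Let a rule choose action $1$ with probability $\phi(t)$, and put $\psi(y)=\pi(y)(\ell(1,y)-\ell(0,y))/\rho(y)$. Under a compatible $Q$, the rule's risk is $\sum_y\pi(y)\ell(0,y)+\mathbb E_Q[\phi\psi]$.

Choose the compatible $Q$ that makes $\phi(t)$ and $\psi(y)$ comonotone given $r$. Then $Q(\phi>a,\psi>b)$ equals the left side of (1) for $A=\{\phi>a\}$ and $B=\{\psi>b\}$. Integrating (1) over $a$ and $b$, by Hoeffding's covariance identity, gives $\mathbb E_Q[\phi\psi]\ge\mathbb E\phi\,\mathbb E\psi$. The risk is thus at least that of a constant lottery, and hence at least $L_0$.

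Conversely, suppose (1) fails at $(A,B)$. Take $\pi=\rho$, $\ell(0,y)=\rho(B)$ and $\ell(1,y)=\mathbf 1\{y\in B\}$, so that $L_0=\rho(B)$. Choosing action $1$ exactly on $A$ has worst-case risk at most
$$P(A^c)\rho(B)+\sum_r\min\{P(A,r),\gamma(r,B)\}<L_0.\qquad∎$$

We turn to Theorem 3. Corollary 1 gives $\Lambda_2=1$, and Subsection 2.3 gives $\Lambda_3\ge3/2$. It remains to prove the two asymptotic bounds.

### B.1 Upper bound in Theorem 3

Let $K$ be large, and set
$$W=\frac{K}{(\ln K)^3},\qquad\bar m=\lceil e\ln K\rceil,\qquad C_1=1+\frac{K}{e\ln W},\qquad C_2=W\bar m.$$
Then $C:=C_1+C_2=(1+o(1))K/(e\ln K)$.

Give each $B\subseteq Y$ with $1\le|B|\le\bar m$ the weight $w_B=W/\binom{K-1}{|B|-1}$, and give all other sets weight zero. Then $\sum_{B\ni y}w_B=C_2$ for every $y$.

**Lemma B1.** *For every $D\subseteq Y$ there are numbers $0\le x_B(D)\le w_B$, vanishing unless $B\subseteq D$, such that*
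$$\sum_{B\ni y}x_B(D)=1\ \text{ for all }y\in D,\qquad\sum_Bx_B(D)\le C_1.$$

*Proof.* The empty set is trivial, so let $k=|D|\ge1$. Let $m$ be the largest integer in $\{1,\dots,\min(k,\bar m)\}$ with $\binom{K-1}{m-1}\le W\binom{k-1}{m-1}$. The value $m=1$ qualifies. Put $x_B(D)=1/\binom{k-1}{m-1}$ on the $m$-element subsets of $D$, and zero elsewhere. These numbers are at most $w_B$, cover each $y\in D$ with total weight one, and sum to $k/m$.

If $m=k$ or $m=\bar m$, then $k/m\le C_1$. Otherwise, maximality of $m$ gives
$$W<\prod_{i=1}^m\frac{K-i}{k-i}\le\Big(\frac K{k-m}\Big)^m.$$
Since $x\ln(K/x)\le K/e$ for $x>0$,
$$\frac km-1\le\frac{(k-m)\ln\big(K/(k-m)\big)}{\ln W}\le\frac K{e\ln W}.\qquad∎$$

**Lemma B2.** *Let $T$ be finite, and let (1) hold for all $A,B$. Let $D_j\subseteq Y$ for $j\in T$, $F_1\subseteq T\times R$ and $F_2\subseteq R\times Y$. Suppose that for all $j$, $r$ and $y\in D_j$, either $(j,r)\in F_1$ or $(r,y)\in F_2$. Then*
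$$\sum_jP(j)\rho(D_j)\le C_1P(F_1)+C_2\gamma(F_2).$$

*Proof.* Take $z_B$ from Lemma A2. Put $Q_B(j,r,y)=z_B(j,r)\gamma(r,y)/\gamma(r,B)$ for $y\in B$, and zero otherwise, with $0/0=0$. Summing $Q_B$ over $y$ gives $z_B(j,r)\le P(j,r)$. Summing it over $j$ gives $\gamma(r,y)\mathbf 1\{y\in B\}$. Whenever $B\subseteq D_j$, the hypothesis implies
$$P(j)\rho(B)=\sum_{r,y}Q_B(j,r,y)\le\sum_{r:(j,r)\in F_1}P(j,r)+\sum_{(r,y)\in F_2}Q_B(j,r,y).$$
Multiply by $x_B(D_j)$ and sum over $B$ and $j$. The left side becomes $\sum_jP(j)\rho(D_j)$. The first term on the right contributes at most $C_1P(F_1)$. Because $x_B(D_j)\le w_B$, the second contributes at most
$$\sum_{(r,y)\in F_2}\gamma(r,y)\sum_{B\ni y}w_B=C_2\gamma(F_2).\qquad∎$$

Now fix a dilation, a decision problem and a rule $\sigma$. Put $f(t,y)=\ell(\sigma(t),y)\pi(y)/\rho(y)\ge0$. The rule's risk under a compatible $Q$ is $\mathbb E_Qf$. Let $I(f)$ be the expectation of $f$ under the product of the $t$-marginal of $P$ and $\rho$. Since $I(f)\ge L_0$, it suffices to show that
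$$I(f)\le C\sup_{Q\text{ compatible}}\mathbb E_Qf.\tag{5}$$

The bounded function $f$ can be approximated uniformly by nonnegative functions that depend on $t$ through a finite partition. By lifting, we may therefore take $T$ finite. The supremum then splits into one transportation problem for each $r$. Linear programming duality gives $d_1,d_2$ with
$$f(j,y)\le d_1(j,r)+d_2(r,y)\ \text{ for all }j,r,y,\qquad\mathbb E_Pd_1+\mathbb E_\gamma d_2=\max_Q\mathbb E_Qf.$$
For each $r$, move a constant from $d_2$ to $d_1$ so that $\min_yd_2(r,y)=0$. This leaves the objective unchanged. Since $f\ge0$, both functions are now nonnegative.

For $\tau>0$, Lemma B2 applies to
$$D_j=\{y:f(j,y)>\tau\},\qquad F_i=\{d_i>\tau C_i/C\},\quad i=1,2.$$
Integrating its conclusion over $\tau$ gives $I(f)\le C(\mathbb E_Pd_1+\mathbb E_\gamma d_2)$, which is (5). Hence $\Lambda_K\le C$. ∎

### B.2 Lower bound in Theorem 3

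*Step 1: the construction.* Let $n=K-1$ be large, $[n]=\{1,\dots,n\}$ and $Y=\{0\}\cup[n]$. Set
$$p=\frac1e,\qquad\zeta=\frac1{\sqrt{\ln n}},\qquad\varepsilon=\frac1n,\qquad\eta=\frac{\zeta\ln n+1}{n}.$$
The reference $r\in\{0,1\}^n$ has independent Bernoulli($\zeta$) coordinates. Given $r$, state $i\in[n]$ has probability
$$\frac{(1-\varepsilon)r_i+\varepsilon\zeta}{n},$$
and state $0$ has the remaining probability. This defines a strictly positive $\gamma$, with $\rho(i)=\zeta/n$ for $i\in[n]$. As functions of $r$, the $K$ conditional probabilities span the same space as $1,r_1,\dots,r_n$. They are thus linearly independent, and Assumptions 1 and 2 hold.

To define $P$, draw the following independently of $r$ and of each other:

- a copy $r'$ of $r$;
- a Bernoulli($\eta$) variable $Z$;
- a set $G\subseteq[n]$ that contains each index independently with probability $1-p$.

Put $t_i=*$ for $i\in G$. For $i\notin G$, put $t_i=r_i$ if $Z=0$ and $t_i=r_i'$ if $Z=1$.

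All cells of $P$ are positive, so every report satisfies (i). The construction has two further properties. First, $t$ determines $G$, and given $t$ the coordinates $r_i$, $i\in G$, are independent Bernoulli($\zeta$). Second, $Z$ is independent of $t$, and given $Z=1$ the vector $r$ is independent of $t$.

*Step 2: a sufficient condition for (1).* By complementation, we need only consider nonempty $B\subseteq[n]$. Put $k=|B|$, $N=\sum_{i\in B}r_i$ and $\mu=\mathbb EN=\zeta k$. We will find a random variable $H$ on the above probability space with
$$0\le H\le n,\qquad\mathbb E[H\mid t]=\mu,\qquad\mathbb E[H\mid r]=(1-\varepsilon')N+\varepsilon'\mu\tag{6}$$
for some $\varepsilon'\in[0,\varepsilon]$.

Taking a convex combination of $H$ and the constant $\mu$ then achieves $\varepsilon'=\varepsilon$. At that point $\mathbb E[H/n\mid t]=\rho(B)$ and $\mathbb E[H/n\mid r]=\gamma(r,B)/q(r)$. Splitting the following expectation by the value of $r$ gives
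$$P(A)\rho(B)=\mathbb E\big[\mathbf 1\{t\in A\}H/n\big]\le\sum_r\min\{P(A,r),\gamma(r,B)\},$$
which is (1).

*Step 3: finding $H$.* Let $F=B\cap G$. Define $H_0=\frac{k}{|F|}\sum_{i\in F}r_i$ if $F\ne\emptyset$, and $H_0=0$ otherwise. The first property in Step 1, and the symmetry of $F$ in the elements of $B$, give
$$\mathbb E[H_0\mid t]=\mu\mathbf 1\{F\ne\emptyset\},\qquad\mathbb E[H_0\mid r]=(1-p^k)N.$$

If $k\ge\ln n$, then $H=H_0+\mu\mathbf 1\{F=\emptyset\}$ satisfies (6) with $\varepsilon'=p^k\le\varepsilon$.

Now let $k<\ln n$. Since $\operatorname{Var}N\le\mu$,
$$\mathbb E(2N-\mu-1)^2\le4\mu+(\mu-1)^2=(\mu+1)^2.$$
The identity $2\min\{a,b\}=a+b-|a-b|$ and the Cauchy–Schwarz inequality then give $\mathbb E\min\{2N,\mu+1\}\ge\mu$. By continuity, there is $L\in[0,\mu+1]$ such that $\varphi:=\min\{2N,L\}$ has mean $\mu$. Define
$$H=H_0+\frac{Z\varphi}{\eta}\mathbf 1\{F=\emptyset\}+\Big(\frac p{1-p}\Big)^k(N-\varphi)\mathbf 1\{F=B\}.$$
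Given $t$, the second term has mean $\mu\mathbf 1\{F=\emptyset\}$ and the third has mean zero. So $\mathbb E[H\mid t]=\mu$. Given $r$,
$$\mathbb E[H\mid r]=(1-p^k)N+p^k\varphi+p^k(N-\varphi)=N.$$

It remains to check the bounds on $H$.

- If $F=\emptyset$, then $0\le H\le(\mu+1)/\eta\le n$.
- If $F=B$, then $H_0=N$. Since $|N-\varphi|\le N$ and $p<1-p$, we get $0\le H\le2k\le n$.
- Otherwise, $H=H_0\in[0,k]$.

Thus (6) holds with $\varepsilon'=0$. By Theorem 1, $t$ is a dilation.

*Step 4: the decision problem.* Let $\pi=\rho$ and $h=\lfloor(1-2\zeta)pn\rfloor$. An action rules out a set $D\subseteq[n]$ of $h$ diseases, and its loss is $\mathbf 1\{y\in D\}$. Then $L_0=h\zeta/n$.

Consider the rule that picks $h$ indices with $t_i=0$, and acts arbitrarily if there are too few. Under any compatible distribution, a loss requires one of three events.

1. Fewer than $h$ coordinates of $t$ are zero. Their number is binomial with parameters $n$ and $p(1-\zeta)$. By Hoeffding's inequality, this event has probability at most $\exp(-2p^2\zeta^2n)\le1/n$.
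2. Some $i$ has $t_i=0$ and $r_i=1$. The probability of this event is determined by $P$ and is at most $\eta$.
3. The state satisfies $y\in[n]$ and $r_y=0$. The probability of this event is determined by $\gamma$ and is at most $\varepsilon\zeta\le1/n$.

Hence $L_t\le(\zeta\ln n+3)/n$. Since $\zeta\to0$ and $\zeta\ln n\to\infty$,
$$\Lambda_K\ge\frac{h\zeta}{\zeta\ln n+3}=(1-o(1))\frac{K}{e\ln K}.\qquad∎$$

## C Proofs for Section 4

**Proof of Proposition 2.** If $t$ is a dilation, the proof of Theorem 1 shows that each report satisfies (ii) at some $s\in\mathcal S$. The left side of (2) is nonincreasing in $s_0$ and $s_1$. By Corollary 2, all reports therefore satisfy (ii) at the smallest element of $\mathcal S$. Theorem 2(a) with $K=2$ gives an uninformative performance there.

For the counterexample, let $T=\{1,2,3\}$ and
$$P(\cdot,0)=(0.30,0.15,0.05),\qquad P(\cdot,1)=(0.05,0.15,0.30).$$
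Let $\mathcal S$ be the segment from $(s_0,s_1)=(0.7,1)$ to $(1,0.7)$. Then $(u,v)$ runs from $(0.2,0.5)$ to $(0.5,0.2)$, and (i) always holds.

As $u,v\le1/2$, inequality (2) holds on the whole segment for every report except $\{1\}$ and $\{1,2\}$. For these two it reads
$$\frac{0.05}u+\frac{0.2}v\ge1\qquad\text{and}\qquad\frac{0.2}u+\frac{0.05}v\ge1.$$
Each holds at one endpoint, and the two reports are not complements of each other. So every report dilates. However, by convexity the two left sides sum to at most $1.75$ on the segment. No $s\in\mathcal S$ satisfies both inequalities, so $\Theta_P(\mathcal S)$ has no uninformative element. ∎

## References

Babai, L., P. Frankl, and J. Simon (1986): "Complexity classes in communication complexity theory," *27th Annual Symposium on Foundations of Computer Science*, 337–347.

Chuzhoy, J. and S. Khanna (2009): "Polynomial flow-cut gaps and hardness of directed cut problems," *Journal of the ACM*, 56(2).

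De Loera, J. A. and S. Onn (2006): "All linear and integer programs are slim 3-way transportation programs," *SIAM Journal on Optimization*, 17, 806–821.

de Oliveira, H., Y. Ishii, and X. Lin (2021): "Robust aggregation of correlated information," arXiv:2106.00088.

Debgupta, S., M. Skutella, and P. Warode (2026): "Cut conditions, integrality, and obstructions for directed multiflows," arXiv:2611.12330.

Gale, D. (1957): "A theorem on flows in networks," *Pacific Journal of Mathematics*, 7, 1073–1082.

Grünwald, P. D. and J. Y. Halpern (2004): "When ignorance is bliss," *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*.

He, K., F. Sandomirskiy, and O. Tamuz (2021): "Private private information," arXiv:2112.14356.

Morávek, J. and M. Vlach (1967): "On the necessary conditions for the existence of the solution of the multi-index transportation problem," *Operations Research*, 15, 542–545.

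Obradović, F. (2024): "Measuring diagnostic test performance using imperfect reference tests: A partial identification approach," *Journal of Econometrics*, 244, 105842.

Obradović, F. and G. Ziegler (2024): "Binary classifiers as dilations," working paper.

Obradović, F. and G. Ziegler (2026): "Knowing less after a diagnostic test: Dilation in clinical decision-making," arXiv:2611.20209.

Ridder, G. and R. Moffitt (2007): "The econometrics of data combination," *Handbook of Econometrics*, vol. 6B, Elsevier.

Schrijver, A. (2003): *Combinatorial Optimization: Polyhedra and Efficiency*, Springer.

Seidenfeld, T. and L. Wasserman (1993): "Dilation for sets of probabilities," *The Annals of Statistics*, 21, 1139–1154.
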